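# Counterfactual Explanations in Bounded-Degree Argumentation Frameworks with Few One-Way Attacks: Size, Complexity and Reach

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual, as defined by Alfano, Greco, Parisi and Trubitsyna, is a closest labelling of an argumentation framework that changes the status of a goal argument. We study how far their general complexity bounds can be improved when each argument conflicts with at most $\Delta$ others and at most $e$ attacks are one-way (unreciprocated or self-attacks). We fix $e$ and let $\Delta$ grow. Put $\tau=(e+1)\Delta^2$, except under preferred semantics with $e\ge1$, where $\tau=e\Delta^3$.

Under complete, stable, preferred and semi-stable semantics, all counterfactuals in a framework with $n$ arguments can be listed in time $\Delta^{(1+o(1))\tau}n^{O(1)}$. Apart from preferred semantics with $e\in\{2,3,5\}$, this exponent is optimal, including its leading constant. There can be $\Delta^{(1-o(1))\tau}$ counterfactuals, and the Strong Exponential Time Hypothesis gives a matching lower bound for existence, verification and acceptance.

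For symmetric frameworks ($e=0$), we also determine how far from the goal a counterfactual can change an argument: $\frac32\Delta\ln\Delta\pm O(\Delta)$ attacks in terms of the degree, and $3\sqrt n\pm O(1)$ in terms of the size.

## 1 Introduction

An Argumentation Framework (AF) is a directed graph of arguments and attacks (Dung 1995). Its solutions under a semantics $\sigma$ are the *$\sigma$-labellings*, which mark each argument as accepted (**in**), rejected (**out**) or undecided (**und**). We consider the complete ($\mathtt{co}$), stable ($\mathtt{st}$), preferred ($\mathtt{pr}$) and semi-stable ($\mathtt{sst}$) semantics.

**Example 1.** An organiser selects activities for a meeting. Two activities attack each other if they need a common resource. The `keynote` conflicts with the `excursion`, which conflicts with each of three `talks`. Each talk conflicts with the `workshop`, which conflicts with the `dinner`. The current programme $\mathcal L$ is the stable labelling that accepts the excursion and the dinner. □

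Alfano et al. (2024) explain a labelling through its alternatives. A *counterfactual* is a closest $\sigma$-labelling that changes the status of a goal argument. A *semifactual* is a farthest one that preserves it.

**Example 2.** Suppose the keynote is requested, so the excursion must go. One stable labelling adds the three talks, making five changes in all. The only other option adds the workshop and drops the dinner, making four. The unique counterfactual therefore cancels the dinner, which is four attacks away from the goal. □

Alfano et al. prove that reasoning with these explanations is hard for the first or second level of the polynomial hierarchy. Their bounds are the same for preferred and semi-stable semantics. They are also the same for counterfactuals and semifactuals, and the authors leave open whether a natural reduction connects the two.

Their bounds concern arbitrary AFs. In Example 1, however, conflicts are sparse and mutual, and one expects an explanation to be a local matter. We determine how much this structure helps. We use two parameters: the maximum degree $\Delta$, and the number $e$ of *one-way* attacks, meaning self-attacks and attacks that are not returned.

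**Contributions.** We prove the following.

- We bound the number of changes in a counterfactual in terms of $\Delta$ and $e$ alone. This gives an algorithm that lists all counterfactuals, in polynomial time when both parameters are fixed.
- For each fixed $e$, we give matching lower bounds on the number of changes, on the number of counterfactuals and, assuming SETH, on the time needed for all four decision problems (Table 1). The exceptions are $e\in\{2,3,5\}$ under preferred semantics. A single self-attack raises the exponent from order $\Delta^2$ to order $\Delta^3$ under preferred semantics, but not under semi-stable semantics.
- In a symmetric AF, any goal that can be changed can be changed within three attacks of it. We show that the *closest* such labelling may nevertheless reach $\frac32\Delta\ln\Delta-O(\Delta)$ attacks away, and that this is the worst case up to $O(\Delta)$.
- We show that semifactual existence is NP-complete on symmetric AFs of degree four. Unless P = NP, no polynomial reduction from it to counterfactual existence keeps $\Delta$ and $e$ bounded.

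All proofs are in the Appendix.

## 2 Preliminaries

We first state the complexity assumption and then fix notation for AFs and their explanations.

### 2.1 Complexity Assumption

The *Strong Exponential Time Hypothesis* (SETH) says that for every $\varepsilon>0$ there is a $\kappa$ such that no deterministic algorithm decides satisfiability of $\kappa$-CNF formulas with $N$ variables in time $O(2^{(1-\varepsilon)N})$.

We use the *Sparsification Lemma* (Impagliazzo, Paturi and Zane 2001; Impagliazzo and Paturi 2001) in the following form. For all $\kappa$ and $\varepsilon>0$ there is a $c$ such that every $\kappa$-CNF formula with $N$ variables can be rewritten, in time $2^{\varepsilon N}N^{O(1)}$, as a disjunction of at most $2^{\varepsilon N}$ $\kappa$-CNF formulas over the same variables, in each of which every variable occurs in at most $c$ clauses.

### 2.2 Argumentation Framework

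An AF is a pair $\Lambda=\langle A,R\rangle$, where $A$ is a set of $n$ arguments and $R\subseteq A\times A$. For $M\subseteq A$, let $\mathit{Def}(M)$ be the set of arguments attacked by $M$. An argument is *acceptable* w.r.t. $M$ if all its attackers lie in $\mathit{Def}(M)$. The set $M$ is *admissible* if it is conflict-free and all its members are acceptable w.r.t. it.

A labelling is *legal at* $a$ if it labels $a$ **in** when all attackers of $a$ are **out**, **out** when some attacker is **in**, and **und** otherwise. It is *complete* if it is legal everywhere. A complete labelling $\mathcal L$ is:

- *stable* if $\mathbf{und}(\mathcal L)=\emptyset$;
- *preferred* if $\mathbf{in}(\mathcal L)$ is a maximal admissible set;
- *semi-stable* if $\mathbf{und}(\mathcal L)$ is inclusion-minimal among complete labellings.

We use some standard facts (Dung 1995; Baroni, Caminada and Giacomin 2011). Stable labellings are semi-stable, and semi-stable labellings are preferred. Starting from an admissible set $M$ and adding acceptable arguments one at a time yields the accepted set of a complete labelling $\mathcal L_M$. Every complete labelling that accepts $M$ keeps all *decided* labels (**in** and **out**) of $\mathcal L_M$.

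### 2.3 Explanation Problems

The following notions are due to Alfano et al. (2024). The *distance* $\delta(\mathcal L,\mathcal L')$ is the number of arguments on which the two labellings differ. Given a $\sigma$-labelling $\mathcal L$ and a goal $g$, a *counterfactual* is a $\sigma$-labelling $\mathcal L'$ that minimises $\delta(\mathcal L,\mathcal L')$ subject to $\mathcal L'(g)\ne\mathcal L(g)$. Given $\Lambda$, $\mathcal L$ and $g$:

- CF-EX$^\sigma$ asks whether some $\sigma$-labelling within a given distance $k$ changes $g$;
- CF-VE$^\sigma$ asks whether a given labelling is a counterfactual;
- CF-CA$^\sigma$ (resp., CF-SA$^\sigma$) asks whether a given argument is **in** in some (resp., every) counterfactual;
- SF-EX$^\sigma$ asks whether some $\sigma$-labelling at distance at least $k$ preserves the label of $g$.

## 3 Counterfactual Reasoning

We define the two parameters, give the upper bounds, and then show that they are tight.

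Two distinct arguments are *neighbours* if one attacks the other, and *joined* if each attacks the other. We write $N[X]$ for $X$ together with all neighbours of its members.

**Definition 1 (Degree and one-way attacks).** An attack $(a,b)$ is *one-way* if $a=b$ or $(b,a)\notin R$. We write $U$ for the set of targets of one-way attacks. The class $\mathcal F(\Delta,e)$, with $\Delta\ge1$, consists of the AFs that have at most $e$ one-way attacks and in which every argument has at most $\Delta$ neighbours. An AF without one-way attacks is *symmetric*.

**Example 3.** The AF of Example 1 lies in $\mathcal F(4,0)$. Removing the attack from `dinner` to `workshop` gives an AF in $\mathcal F(4,1)$, with $U=\{\mathtt{dinner}\}$. □

All bounds are expressed through

$$
\tau=\begin{cases}e\Delta^3&\text{if }\sigma=\mathtt{pr}\text{ and }e\ge1,\\ (e+1)\Delta^2&\text{otherwise.}\end{cases}
$$

Let $K$ be the same expression with $\Delta+1$ in place of $\Delta$. Asymptotic notation refers to $\Delta\to\infty$ with $e$ fixed, so $K=(1+o(1))\tau$.

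The first result says that the size of a counterfactual is bounded independently of the size of the AF.

**Theorem 1.** Let $\sigma\in\{\mathtt{co},\mathtt{st},\mathtt{pr},\mathtt{sst}\}$ and $\Lambda\in\mathcal F(\Delta,e)$. Every counterfactual of a $\sigma$-labelling $\mathcal L$ is at distance at most $K$ from $\mathcal L$.

The extra factor $\Delta$ under preferred semantics comes from undecided goals. A preferred labelling that leaves a self-attacking goal undecided may have to defeat all its $\Delta$ other attackers, at a cost of about $\Delta^2$ changes each.

Theorem 1 bounds the depth of the following search.

> **Algorithm 1.** Input: $\Lambda\in\mathcal F(\Delta,e)$, a goal $g$, a semantics $\sigma$ and a $\sigma$-labelling $\mathcal L$.
>
> 1. Set $\mathcal H:=\emptyset$.
> 2. For each labelling $H$ that agrees with $\mathcal L$ outside $U\cup\{g\}$, call Repair$(H,\,U\cup\{g\},\,K)$.
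> 3. Among the $\sigma$-labellings in $\mathcal H$ that change $g$, return those closest to $\mathcal L$.
>
> Repair$(H,F,j)$:
>
> 4. If $H$ is complete, add it to $\mathcal H$ and return. Otherwise, if $j=0$, return.
> 5. Choose an argument $a$ at which $H$ is not legal.
> 6. For each $b\in N[\{a\}]\setminus F$ and each label $\lambda\neq\mathcal L(b)$, call Repair$(H[b\mapsto\lambda],\,F\cup\{b\},\,j-1)$.

**Theorem 2.** Under each of the four semantics, Algorithm 1 returns exactly the counterfactuals, of which there are at most $3^{e+1}(2\Delta+2)^K$. It can be implemented in time

$$6^e(2\Delta+2)^K\,n^{O(1)}=\Delta^{(1+o(1))\tau}\,n^{O(1)}.$$

The same time bound follows for CF-EX, CF-VE, CF-CA and CF-SA.

We turn to lower bounds. Call the pair $(\sigma,e)$ *exceptional* if $\sigma=\mathtt{pr}$ and $e\in\{2,3,5\}$.

**Theorem 3.** Fix a non-exceptional pair $(\sigma,e)$. For all large $\Delta$, there are an AF in $\mathcal F(\Delta,e)$, a stable labelling $\mathcal L$ and a goal such that, under $\sigma$:

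- the counterfactuals are at distance $(1-o(1))\tau$ from $\mathcal L$; and
- there are at least $\Delta^{(1-o(1))\tau}$ of them.

The decision problems have one-bit answers, but they are no easier.

**Theorem 4.** Assume SETH, and fix a non-exceptional pair $(\sigma,e)$ and $\varepsilon>0$. None of CF-EX$^\sigma$, CF-VE$^\sigma$, CF-CA$^\sigma$ and CF-SA$^\sigma$ has a deterministic algorithm that, for every $\Delta$, runs in time $\Delta^{(1-\varepsilon)\tau}n^{O(1)}$ on $\mathcal F(\Delta,e)$. Here the polynomial is independent of $\Delta$.

| Semantics | Largest distance | Largest number of counterfactuals; optimal time under SETH, up to $n^{O(1)}$ |
|---|---|---|
| All four, $e=0$ | $(1+o(1))\Delta^2$ | $\Delta^{(1+o(1))\Delta^2}$ |
| $\mathtt{co},\mathtt{st},\mathtt{sst}$, any $e$ | $(1+o(1))(e+1)\Delta^2$ | $\Delta^{(1+o(1))(e+1)\Delta^2}$ |
| $\mathtt{pr}$, $e\in\{1,4\}$ or $e\ge6$ | $(1+o(1))e\Delta^3$ | $\Delta^{(1+o(1))e\Delta^3}$ |

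*Table 1: Tight bounds on $\mathcal F(\Delta,e)$ for fixed $e$.*

## 4 The Reach of Counterfactuals

We now ask where the changed arguments lie. Let $d(a)$ be the length of a shortest path of neighbours from the goal to $a$, with $d(a)=\infty$ if there is none.

**Definition 2 (Reach).** The *reach* of a counterfactual $\mathcal L'$ of $\mathcal L$ is $\max\{d(a)\mid\mathcal L'(a)\neq\mathcal L(a)\}$.

The constructions for Theorems 3–5 all use the following gadget.

**Definition 3 (Relay).** A *relay of strength $m$* consists of a *source*, a *sink* and $m$ *middle* arguments. Each middle argument is joined to the source and the sink and has no other attacker. Initially the source is **in** and the other arguments are **out**.

**Example 4.** In Example 1, the excursion, the talks and the workshop form a relay of strength 3. Once the source is withdrawn, either the sink is accepted or all three talks change. Accepting the sink is cheaper, and the counterfactual has reach 4. □

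Relays can be composed. However, a counterfactual follows a sequence of relays only while finishing the sequence is no more expensive than stopping. The next theorem gives the resulting limit.

**Theorem 5.** Under each of the four semantics, the largest possible reach of a counterfactual is:

- $\frac32\Delta\ln\Delta\pm O(\Delta)$ over symmetric AFs of degree at most $\Delta$; and
- $3\sqrt n\pm O(1)$ over symmetric AFs with $n$ arguments.

## 5 Semifactual Reasoning

For fixed $\Delta$ and $e$, Theorem 2 places all four counterfactual problems in P. Semifactuals do not benefit in this way.

**Theorem 6.** SF-EX$^\sigma$ is NP-complete:

- on $\mathcal F(3,0)$ for $\sigma\in\{\mathtt{st},\mathtt{pr},\mathtt{sst}\}$; and
- on $\mathcal F(4,0)$ for $\sigma=\mathtt{co}$.

Hence, unless P = NP, no polynomial reduction from SF-EX$^\sigma$ to CF-EX$^\sigma$ maps $\mathcal F(4,0)$ into a fixed class $\mathcal F(\Delta,e)$. This rules out one reading of the natural reduction that Alfano et al. ask about.

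## 6 Discussion

**Both parameters are needed.** A directed even cycle with $n\ge4$ has degree 2, and its two stable labellings are at distance $n$. So Theorem 1 fails without a bound on $e$. Without a bound on $\Delta$, it fails already for $e=0$, by Theorem 3.

**Limits on solvers.** The ASP-based algorithm of Alfano et al. is specified to return all counterfactuals. Theorem 3 is an unconditional lower bound on the output size of any such procedure. Theorem 4 applies to any deterministic solver, whatever encoding it uses.

**Pruning around the goal.** One might discard arguments far from the goal before calling a solver. Appendix C gives two symmetric instances of CF-EX that have different answers but agree up to $\frac32\Delta\ln\Delta-O(\Delta)$ attacks from the goal. Pruning at a smaller radius is therefore unsound.

## 7 Related Work

Besides Alfano et al. (2024), the closest work is that of Kim, Ordyniak and Szeider (2014). Their Adjust problem is the analogue of CF-EX for extensions, and coincides with it under stable semantics. With the distance $k$ as parameter, they show that it is W[1]-hard in general. On AFs of bounded degree, it is fixed-parameter tractable for admissible, complete and stable semantics, and para-coNP-hard for preferred and semi-stable semantics. Theorem 1 replaces the assumption that $k$ is small by a bound derived from the AF. Theorems 2 and 4 then cover all four of our semantics and, outside the exceptional cases, identify the exponent.

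Symmetric AFs were studied by Coste-Marquis, Devred and Marquis (2005), and degree restrictions by Dunne (2007). Dvořák, Ordyniak and Szeider (2012) measure closeness to tractable classes by deleting arguments. These papers concern classical acceptance. Fichte et al. (2026) classify problems about distances between two extensions, neither of which is given. Liu, Shao and Liao (2026) study a different, causal notion of counterfactual explanation for AFs.

The stable extensions of a symmetric AF are the maximal independent sets of a graph. Censor-Hillel, Haramaty and Karnin (2016) maintain such a set with few adjustments under graph updates. Their algorithm chooses the set it maintains, whereas here the initial set is arbitrary and the repair must be optimal.

Several ingredients of our proofs are borrowed. Algorithm 1 is a bounded search tree in the usual sense (Cygan et al. 2015). The criterion in Lemma 1(b) is the reduct characterisation of preferred extensions (Baumann, Brewka and Ulbricht 2020). The guarded cliques of partial assignments in Appendix B come from the dominating-set reduction of Pătraşcu and Williams (2010). The relays and frames are what allow almost $\tau$ such cliques to be activated by one goal within the degree bound.

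## 8 Conclusions and Future Work

For AFs with a fixed number of one-way attacks, we have determined the largest size of counterfactuals, the exponent of their largest number and, under SETH, the exponent of the best running time. For symmetric AFs, we have also determined their largest reach.

Under preferred semantics with $e\in\{2,3,5\}$, the leading constant remains open. The lower bounds for $e=1$ and $e=4$ still apply, so the gap is a factor of at most 3 in $\tau$. We also leave open the largest reach when $e>0$.

## Appendix: Proofs

Throughout, $\mathcal L$ is the given labelling and $S=\mathbf{in}(\mathcal L)$. A labelling *changes* an argument if it labels it differently from $\mathcal L$.

### A. Proofs of Theorems 1 and 2

Note that $|U|\le e$, and that an argument outside $U$ attacks all its attackers and does not attack itself.

**Lemma 1.**

(a) In a preferred labelling, every undecided argument has a one-way attacker that is not **out**. In particular, all undecided arguments lie in $U$, and $\mathtt{st}$, $\mathtt{sst}$ and $\mathtt{pr}$ coincide on symmetric AFs.

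(b) A complete labelling $H$ is preferred iff the AF induced by $\mathbf{und}(H)$ has no nonempty admissible set. Consequently, for each of the four semantics, whether a complete labelling is a $\sigma$-labelling depends only on its undecided set.

*Proof.* (a) Suppose $b$ is undecided in a preferred labelling $H$ and all its one-way attackers are **out**. Then $b$ does not attack itself. Being undecided, it neither attacks nor is attacked by $\mathbf{in}(H)$. Each attacker of $b$ is attacked by $\mathbf{in}(H)$ or by $b$. So $\mathbf{in}(H)\cup\{b\}$ is admissible, a contradiction.

(b) Let $Z=\mathbf{und}(H)$. Attackers of $Z$ that lie outside $Z$ are **out**, and there are no attacks between $Z$ and $\mathbf{in}(H)$. So for $T\subseteq Z$, the set $\mathbf{in}(H)\cup T$ is admissible iff $T$ is admissible in the AF induced by $Z$. Every admissible superset of $\mathbf{in}(H)$ has this form. For the other semantics, the last statement holds by definition. □

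**Lemma 2.** Let $\mathcal L$ be complete, $X\subseteq A$ and $Y=N[X]\cup U$. Let $M$ be either $S\setminus Y$ or, provided $X$ is admissible, $(S\setminus Y)\cup X$. Then $M$ is admissible, and $\mathcal L_M$ agrees with $\mathcal L$ outside $N[Y]$. If $\mathcal L$ is preferred, every preferred labelling accepting $M$ also agrees with $\mathcal L$ outside $N[Y]$. Moreover,

$$|N[Y]|\le|X|(\Delta^2+1)+e(\Delta+1).$$

*Proof.* Members of $S\setminus Y$ defend themselves and have no neighbour in $X$, so $M$ is admissible.

When an acceptable argument $a$ is added in the construction of $\mathcal L_M$, all its attackers are already defeated. Any newly defeated argument is thus the target of a one-way attack from $a$. Hence

$$\mathbf{out}(\mathcal L_M)\subseteq\mathit{Def}(M)\cup U\subseteq\mathbf{out}(\mathcal L)\cup Y.\tag{1}$$

Let $a\notin N[Y]$, so that $a$ and its attackers lie outside $Y$. If $\mathcal L(a)=\mathbf{in}$, then $a\in M$. If $\mathcal L(a)=\mathbf{out}$, then $M$ attacks $a$. If $\mathcal L(a)=\mathbf{und}$, then some attacker of $a$ is also undecided in $\mathcal L$. By (1), neither of them is **out** in $\mathcal L_M$, so $\mathcal L_M(a)=\mathbf{und}$.

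If $\mathcal L$ is preferred, all labels outside $N[Y]$ are decided, by Lemma 1(a). They therefore persist in every complete labelling accepting $M$. Finally, at most $\Delta^2+1$ arguments lie within two steps of any given argument, which gives the size bound. □

The size bound is at most $(e+1)(\Delta+1)^2$ if $|X|\le e+1$, and at most $e(\Delta+1)^3$ if $|X|\le e\Delta$.

For a complete labelling $\mathcal L'$, choose a *witness set* $W\subseteq\mathbf{in}(\mathcal L')$ as follows.

- For each one-way attack $(a,b)$ with $\mathcal L'(b)=\mathbf{in}$, take an accepted attacker of $a$.
- For each one-way attack $(a,b)$ with $\mathcal L'(b)=\mathbf{out}$, take an accepted attacker of $b$.
- If $\mathcal L'(g)=\mathbf{in}$, take $g$. If $\mathcal L'(g)=\mathbf{out}$, take an accepted attacker of $g$.

Then $|W|\le e+1$. Every $X$ with $W\subseteq X\subseteq\mathbf{in}(\mathcal L')$ is admissible, because $W$ answers the one-way attacks on $X$ and all other attacks are returned.

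**Lemma 3.** Let $\mathcal L$ be preferred and $\mathcal L'$ complete. There is a preferred labelling $\mathcal L''$ with $\delta(\mathcal L,\mathcal L'')\le(e+1)(\Delta+1)^2$ and $\mathbf{und}(\mathcal L'')\subseteq\mathbf{und}(\mathcal L')$, such that $\mathcal L''(g)=\mathcal L'(g)$ if the latter is decided.

*Proof.* Apply Lemma 2 with $X=W$ and $M=(S\setminus Y)\cup X$. Let $\mathcal L''$ be a preferred labelling accepting $M$. Only the inclusion remains to be checked.

Let $b$ be undecided in $\mathcal L''$. By Lemma 1(a), there is a one-way attack $(a,b)$ with $a$ not **out** in $\mathcal L''$. If $b$ were decided in $\mathcal L'$, then $W$ would attack $a$ or $b$, which is impossible. □

**Proof of Theorem 1.** Let $\mathcal L'$ be a counterfactual. It suffices to find some $\sigma$-labelling within distance $K$ that changes $g$.

*Case 1: $\sigma\in\{\mathtt{st},\mathtt{sst}\}$.* Take $\mathcal L''$ from Lemma 3. Since $\mathbf{und}(\mathcal L')$ is minimal, the two undecided sets are equal. So $\mathcal L''$ is a $\sigma$-labelling and $\mathcal L''(g)=\mathcal L'(g)$.

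*Case 2: $\sigma\in\{\mathtt{pr},\mathtt{co}\}$ and $\mathcal L'(g)$ is decided.* For $\mathtt{pr}$, use Lemma 3. For $\mathtt{co}$, use $\mathcal L_M$ from Lemma 2 with $X=W$ and $M=(S\setminus Y)\cup X$.

*Case 3: $\sigma=\mathtt{pr}$ and $\mathcal L'(g)=\mathbf{und}$.* Let $Z=\mathbf{und}(\mathcal L')$. Then $g\in Z\subseteq U$, so $e\ge1$ and $|W|\le e-|Z|$. Form $X$ by adding to $W$, for each attacker of $Z$ outside $Z$, a member of $\mathbf{in}(\mathcal L')$ that attacks it. Then $|X|\le e-|Z|+\Delta|Z|\le e\Delta$.

By Lemma 2, some preferred $\mathcal L''$ within distance $K$ accepts $X$. All attackers of $Z$ outside $Z$ are **out** in $\mathcal L''$. So $\mathbf{in}(\mathcal L'')\cap Z$ is admissible in the AF induced by $Z$, and it is empty by Lemma 1(b). Hence neither $g$ nor any attacker of $g$ is accepted, and $\mathcal L''(g)=\mathbf{und}$.

*Case 4: $\sigma=\mathtt{co}$ and $\mathcal L'(g)=\mathbf{und}$.* If $\mathcal L(g)=\mathbf{out}$, let $x=g$. If $\mathcal L(g)=\mathbf{in}$, let $x$ be an attacker of $g$ that is not **out** in $\mathcal L'$.

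For each one-way attack $(a,b)$ with $b$ not **out** in $\mathcal L'$, the argument $a$ is not **in**. Choose an attacker of $a$ that is not **out** in $\mathcal L'$. Let $X$ consist of $x$ and the chosen arguments. Then $|X|\le e+1$, and every attacker of a member of $X$ is attacked by a member of $X$.

Apply Lemma 2 with $M=S\setminus Y$, which does not attack $X$. As long as a set does not attack $X$, no attacker of $X$ is acceptable w.r.t. it. By induction along the construction of $\mathcal L_M$, the argument $x$ is not **out** in $\mathcal L_M$. Hence $\mathcal L_M(g)\ne\mathcal L(g)$. □

When $e=0$, each set $X$ used above lies in $N[\{g\}]$. So the labelling found changes only arguments within three attacks of $g$, as claimed in the Introduction.

**Proof of Theorem 2.** There are at most $3^{e+1}$ initial calls. Each starts a tree of depth at most $K$ with branching at most $2\Delta+2$, and labellings are recorded only at leaves. So $|\mathcal H|\le3^{e+1}(2\Delta+2)^K$. We claim the following.

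> (∗) For each complete $\mathcal L'$ with $\delta(\mathcal L,\mathcal L')\le K$, some $H\in\mathcal H$ equals $\mathcal L'$ on a set $F\supseteq U\cup\{g\}$ and equals $\mathcal L$ elsewhere.

Start from the call that agrees with $\mathcal L'$ on $U\cup\{g\}$. If the current $H$ is illegal at $a$, it differs from $\mathcal L'$ at some $b\in N[\{a\}]$, and $b\notin F$. Follow the branch that gives $b$ the label $\mathcal L'(b)$. Each step fixes a new argument on which $\mathcal L$ and $\mathcal L'$ differ, so a complete labelling is reached within $K$ steps. This proves (∗).

If $\mathcal L$ and $\mathcal L'$ are preferred, both are decided outside $U$, so $\mathbf{und}(H)=\mathbf{und}(\mathcal L')$ in (∗).

Now let $\mathcal L'$ be a counterfactual. By Theorem 1, (∗) applies. By the preceding remark and Lemma 1(b), $H$ is a $\sigma$-labelling; for $\mathtt{co}$ this is immediate. It changes $g$, so minimality gives $H=\mathcal L'$. Thus $\mathcal H$ contains all counterfactuals, and line 3 is correct.

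It remains to recognise the $\sigma$-labellings in $\mathcal H$. This is immediate for $\mathtt{co}$ and $\mathtt{st}$. For $\mathtt{pr}$, check that $\mathbf{und}(H)\subseteq U$ and apply Lemma 1(b), trying at most $2^e$ subsets.

For $\mathtt{sst}$, suppose $H$ is not semi-stable. Then some complete labelling has a strictly smaller undecided set. By Lemma 3 and (∗), so does some member of $\mathcal H$. Hence $H$ is semi-stable iff $\mathbf{und}(H)$ is contained in $U$ and is minimal among the undecided sets occurring in $\mathcal H$. A table of the at most $2^e$ subsets of $U$ suffices for this test. □

### B. Proofs of Theorems 3 and 4

We use the following property of relays, which is immediate from Definition 3.

> (R) If a complete labelling does not accept the source, then it accepts the sink or changes every middle argument.

The construction has two parts. A *frame* turns a change of the goal into a change of many *roots*. Relays attached to the roots then activate an encoding of a formula.

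**Frames.** A frame has an initial labelling $I$ and a final labelling $J$. Each root has at most two neighbours in the frame, is **out** in $I$, and is **in** in $J$. Only roots will have neighbours outside the frame.

*Frame A* is used unless $\sigma=\mathtt{pr}$ and $e\ge1$. Its roots are $r_0=g,r_1,\dots,r_e$. For $1\le i\le e$, an argument $v_i$ is joined to $r_i$ and attacks $r_{i-1}$ one-way. Each $v_i$ is **in** in $I$ and **out** in $J$.

*Frame B* is used for $\sigma=\mathtt{pr}$ with $e\in\{1,4\}$ or $e\ge6$. For these values, $e-1$ is a possibly empty sum of odd integers that are at least 3.

- Let $Z$ consist of a self-attacking goal $g$ and disjoint directed cycles of those odd lengths. Join $g$ to every cycle argument.
- Join each $z\in Z$ to all members of a new set $V_z$ of $\Delta-e-2$ arguments. Join each member of $V_z$ to its own new root.
- In each cycle, choose distinct arguments $z'$ and $z''$, and join all of $V_{z'}$ to all of $V_{z''}$.

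The labelling $I$ accepts the arguments $z''$ and all sets $V_z$ other than the sets $V_{z''}$, and rejects the rest. The labelling $J$ leaves $Z$ undecided, rejects all sets $V_z$, and accepts the roots.

Both frames have exactly $e$ one-way attacks and, for large $\Delta$, degree at most $\Delta$. Put $f=\delta(I,J)$.

**Lemma 4.** Consider any AF obtained from the frame by adding new arguments and mutual attacks, each of which involves a new argument and no non-root frame argument. If $H$ is a $\sigma$-labelling with $H(g)\ne\mathbf{out}$, then no root is **out**, and $H$ differs from $I$ on at least $f$ frame arguments.

*Proof.* In Frame A, if $r_{i-1}$ is not **out**, then $v_i$ is not **in**, so its only attacker $r_i$ is not **out**. By induction, $H$ differs from $I$ on the whole frame.

In Frame B, every member of $Z$ attacks $g$, so none is **in**. Suppose a cycle argument is **out**. It is the only one-way attacker of its successor. By Lemma 1(a), the successor is decided, and hence **out**. So the whole cycle is **out**. Then both $V_{z'}$ and $V_{z''}$ contain an accepted argument, which is impossible.

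Thus all of $Z$ is undecided, and no member of any $V_z$ is **in**. By Lemma 1(a), these members are all **out**, which forces their roots to be **in**. So $H$ equals $J$ on the frame. □

**Encoding a formula.** Fix constants $\kappa\ge2$ and $c$, let $\Delta$ be large, and put

$$p=\lfloor\Delta/\log_2\Delta\rfloor,\qquad q=\Delta-2p-2,\qquad h=\lfloor\log_2p\rfloor-1.$$

Join each root to the sources of $\Delta-2$ new relays of strength $\Delta-p$. Join each sink to $p$ new arguments, its *holders*. A relay with its holders is a *branch*. The number $B$ of branches is $(e+1)(\Delta-2)$ for Frame A and $e(\Delta-e-2)(\Delta-2)$ for Frame B. In both cases,

$$Bq=(1-o(1))\tau,\qquad h=(1-o(1))\log_2\Delta.\tag{2}$$

Let $\psi$ be a CNF formula without empty clauses, whose variables are partitioned into $Bq$ nonempty *groups* of size at most $h$. Assume that each clause meets at most $\kappa$ groups and each group meets at most $ch+2$ clauses. Add the following arguments.

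- For each group, add a *clique* of pairwise joined arguments: one for each truth assignment to the group, and one *guard*.
- For each clause, add an argument joined to all assignment arguments that make one of its literals true.

Allocate $q$ cliques to each branch. Allocate each clause to the branch of some group it meets. Join every allocated argument to exactly one holder of its branch, using each holder at most $\Delta-1$ times. This is possible because $2^h\le p/2$, so a branch receives at most $q(2^h+ch+3)\le(\Delta-1)p$ arguments.

Roots, sources, sinks and holders have at most $\Delta$ neighbours. Clique arguments have at most $2^h+ch+3$ neighbours, and clause arguments at most $\kappa2^h+1$. So for large $\Delta$ the AF lies in $\mathcal F(\Delta,e)$. Its size is polynomial in $\Delta$.

Let $\mathcal L$ extend $I$ by accepting all sources and holders and rejecting all other new arguments. This labelling is stable, and $\mathcal L(g)=\mathbf{out}$. Put

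$$k=f+B(2+p+q)=f+B(\Delta-p).$$

For a truth assignment $\alpha$, let $H_\alpha$ extend $J$ as follows. It accepts the sinks, the restrictions of $\alpha$ to the groups, and the clauses falsified by $\alpha$. It rejects all other new arguments.

**Lemma 5.**

(a) $H_\alpha$ is a $\sigma$-labelling that changes $g$. Its distance from $\mathcal L$ is $k$ plus the number of clauses falsified by $\alpha$.

(b) Every $\sigma$-labelling $H$ that changes $g$ has $\delta(\mathcal L,H)\ge k$. If equality holds, then every clause argument is attacked by an accepted assignment argument, and $\psi$ is satisfiable.

*Proof.* (a) The accepted set is conflict-free. Sources are attacked by roots, and middle arguments and holders by sinks. The rejected clique members and the satisfied clauses are attacked by accepted assignments. With Frame A, the labelling is therefore stable.

With Frame B, each member of $Z$ has an undecided attacker and no accepted neighbour, so $H_\alpha$ is complete. An admissible set of the AF induced by $Z$ omits $g$. If it contains a cycle argument, it must contain the argument two steps earlier, and hence the whole odd cycle. So it is empty, and $H_\alpha$ is preferred by Lemma 1(b).

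The changed arguments are $f$ frame arguments, the sources, sinks and holders, one argument per clique, and the falsified clauses.

(b) By Lemma 4, at least $f$ frame arguments change and no source is accepted. Consider a branch.

If its sink is not accepted, (R) gives at least $1+\Delta-p$ changes in the relay.

If its sink is accepted, then the source, the sink and all $p$ holders change. Each of its $q$ cliques also contains a changed argument. Indeed, either the guard changes, or it stays **out** and so has an accepted attacker, which must lie in the clique. This gives at least $2+p+q=\Delta-p$ changes.

These counts concern disjoint sets of arguments, so $\delta(\mathcal L,H)\ge k$. If equality holds, all sinks are accepted and all clause arguments stay **out**. The holders are **out**, so each clause argument is attacked by an accepted assignment argument. At most one assignment per group is accepted. These assignments therefore extend to a model of $\psi$. □

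**Proof of Theorem 3.** Let $\psi$ have $Bq$ groups of $h$ variables and no clauses. By Lemma 5, all $2^{hBq}$ labellings $H_\alpha$ are counterfactuals, at distance $k$. By (2), their number is $\Delta^{(1-o(1))\tau}$. Also $Bq\le k\le K$, which gives the stated distance. □

**Proof of Theorem 4.** Let $\varphi$ be a $\kappa$-CNF formula without empty clauses, with $N$ variables, each occurring in at most $c$ clauses. Choose the least sufficiently large $\Delta$ with $(Bq-1)(h-1)\ge N$. By (2), and since $\tau\log_2\Delta$ changes by a factor $1+o(1)$ when $\Delta$ increases by one,

$$\tau\log_2\Delta=(1+o(1))N.\tag{3}$$

Number the groups $0,\dots,Bq-1$ and put a new variable $x_i$ in group $i$. Distribute the variables of $\varphi$ over the groups $i\ge1$, with at most $h-1$ in each. Let $\psi$ consist of:

- the unit clause $C_0=(x_0)$;
- the clauses $\neg x_{i-1}\vee x_i$ for $1\le i<Bq$;
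- for each clause $C$ of $\varphi$, one clause $C\vee\neg x_i$, where $i$ is a group that $C$ meets.

Then $\psi$ meets the requirements of the encoding, and it is satisfiable iff $\varphi$ is. The all-false assignment $\mathbf 0$ falsifies only $C_0$. Let $u$ be the assignment argument that sets $x_0$ to true.

If $\varphi$ is satisfiable, Lemma 5 shows that all counterfactuals are at distance $k$, accept $u$ and reject $C_0$. If it is not, then $H_{\mathbf 0}$ is a counterfactual at distance $k+1$, and it accepts $C_0$ and rejects $u$. So each of the following is equivalent to the satisfiability of $\varphi$:

- CF-EX is true for the bound $k$;
- CF-VE is false for $H_{\mathbf 0}$;
- CF-CA is false for $C_0$;
- CF-SA is true for $u$.

Suppose one of these problems has an algorithm as in the theorem, where we may take $\varepsilon<1$. By (3), it decides $\varphi$ in time $2^{(1-\varepsilon+o(1))N}$. Given an arbitrary $\kappa$-CNF formula, apply the Sparsification Lemma with $\varepsilon/4$ and solve each resulting formula in this way. The total time is $O(2^{(1-\varepsilon/2)N})$ for every $\kappa$, contradicting SETH. □

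### C. Proof of Theorem 5

By Lemma 1(a), it suffices to consider $\sigma\in\{\mathtt{co},\mathtt{st}\}$.

**Upper bounds.** Let $\mathcal L'$ be a counterfactual of reach $\rho$, and put $S'=\mathbf{in}(\mathcal L')$. In this part, "changed" refers to $\mathcal L'$. *Layer $r$* is the set of arguments with $d(a)=r$. For $i\ge0$, let $a_i$ be the number of changed arguments with $d(a)\ge3i+1$, and let $\Psi_i=\sum_{j\ge i}a_j$.

*Step 1: the changes have no large gaps.* Suppose layers $r$ and $r+1$ contain no changed argument. Take $\mathcal L'$ up to layer $r$ and $\mathcal L$ elsewhere. On each set $N[\{a\}]$, this labelling agrees with $\mathcal L'$ or with $\mathcal L$. So it is a $\sigma$-labelling that changes $g$, and by minimality it equals $\mathcal L'$. Thus nothing beyond these two layers is changed. In particular, $\rho$ is finite.

Put $\ell=\lfloor\rho/3\rfloor$. For $0\le j<\ell$, the layers $3j+1$, $3j+2$ and $3j+3$ together contain at least two changed arguments. Indeed, a changed argument in the middle layer has a changed neighbour, because its label is determined by those of its neighbours. If the middle layer has no changed argument, each of the other two has one.

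Hence $a_j\ge2(\ell-j)$ for $j\le\ell$, and

$$\Psi_i\ge(\ell-i)^2\qquad(0\le i\le\ell).\tag{4}$$

*Step 2: truncating the counterfactual.* For $j\ge1$, put $r=3j$ and

$$M=(S\cap S')\cup\{a\in S'\mid d(a)\le r\}\cup\{a\in S\mid d(a)\ge r+2\}.$$

This set is conflict-free, because its last two parts have no attacks between them. Let $H$ label $\mathit{Def}(M)$ **out**, label **in** the arguments all of whose neighbours are **out**, and leave the rest undecided. By symmetry of the attacks, $H$ is well defined, accepts $M$, and is complete. The definition of $M$ gives two facts.

(i) If $d(a)\le r$ and $a$ is **out** in $H$, then it is **out** in $\mathcal L'$. The converse holds if $d(a)\le r-1$.

(ii) If $d(a)\ge r+2$ and $a$ is **out** in $H$, then it is **out** in $\mathcal L$. The converse holds if $d(a)\ge r+3$.

So $H(g)=\mathcal L'(g)$, and $H(a)=\mathcal L(a)$ whenever $d(a)\ge r+4$.

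We have $\delta(\mathcal L,H)\ge\delta(\mathcal L,\mathcal L')$. For $\mathtt{co}$, this is the minimality of $\mathcal L'$. For $\mathtt{st}$, first extend $H$ to a preferred, hence stable, labelling. The extension keeps the label of $g$ and relabels only undecided arguments, which already differed from $\mathcal L$. So it does not increase the distance, and minimality applies.

Let $D_j$ be the set of arguments on which $\mathcal L$ and $\mathcal L'$ agree but $H$ differs. Since $H$ undoes all $a_{j+1}$ changes with $d(a)\ge r+4$,

$$|D_j|\ge a_{j+1}.\tag{5}$$

*Step 3: each $a\in D_j$ has two changed neighbours and satisfies $r\le d(a)\le r+2$.* Since $S\cap S'\subseteq M$, the argument $a$ is not accepted in $\mathcal L$ and $\mathcal L'$.

Suppose $a$ is **out** in both. The bounds on $d(a)$ follow from the converses in (i) and (ii). It has a neighbour in $S$ and a neighbour in $S'$, but none in $S\cap S'$, since it is not **out** in $H$. These two neighbours are distinct and changed.

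Suppose $a$ is undecided in both. It has no neighbour in $S\cup S'\supseteq M$, so it is not **out** in $H$. Thus $H(a)=\mathbf{in}$, and all its neighbours are **out** in $H$. Choose a neighbour $x$ that is not **out** in $\mathcal L$ and a neighbour $x'$ that is not **out** in $\mathcal L'$. Since $M\subseteq S\cup S'$, the argument $x$ is **out** in $\mathcal L'$, and $x'$ is **out** in $\mathcal L$. So they are distinct and changed. By (i) and (ii), $d(x')\ge r+1$ and $d(x)\le r+1$, which gives the bounds on $d(a)$.

*Step 4: counting.* By Step 3, the sets $D_j$ are disjoint. By (5), those with $j\ge i+1$ together contain at least $\Psi_{i+2}$ arguments. Each of these has two neighbours among the arguments counted by $a_i$. Therefore $2\Psi_{i+2}\le\Delta a_i$. With $\mu=\Delta/2+2$,

$$\Psi_i=a_i+a_{i+1}+\Psi_{i+2}\le\mu a_i,\qquad\text{so}\qquad\Psi_{i+1}=\Psi_i-a_i\le(1-1/\mu)\Psi_i.$$

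By Theorem 1, $\Psi_0\le\mu a_0\le\mu(\Delta+1)^2$. For $i=\lceil\mu\ln\mu\rceil$, we obtain $\Psi_i\le(\Delta+1)^2$, and then (4) gives $\ell\le i+\Delta+1$. Hence

$$\rho\le3\ell+2\le\tfrac32\Delta\ln\Delta+O(\Delta).$$

Also $n\ge\sum_{j\ge1}|D_j|\ge\Psi_2$. By (4), $\ell\le\sqrt n+2$, so $\rho\le3\sqrt n+8$.

**Lower bounds.** A *cascade* has levels $1,\dots,\ell$, where level $i$ consists of $w_i\ge1$ relays of strength $m_i$. The goal is joined to all sources of level $\ell$. For $i>1$, all sinks of level $i$ are joined to all sources of level $i-1$. The sinks of level 1 are joined to one last argument $\omega$, so that $d(\omega)=3\ell+1$. We require

$$w_im_i>2(w_1+\dots+w_i)\qquad\text{for all }i.\tag{6}$$

Let $\mathcal L$ be the stable labelling that accepts the sources and $\omega$. Accepting $g$ and the sinks instead gives a stable labelling at distance $k=2+2\sum_jw_j$.

Let $H$ be any complete labelling that changes $g$. Suppose some level has no accepted sink, and let $i$ be the largest such level. Every source of a level $j\ge i$ has a neighbour that is not **out**, so it is not accepted. By (R) and (6),

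$$\delta(\mathcal L,H)\ge1+2\sum_{j>i}w_j+w_i(1+m_i)>k.$$

So every counterfactual accepts a sink of level 1 and rejects $\omega$. Its reach is $3\ell+1$.

*In terms of $n$.* Take $w_i=1$ and $m_i=2i+1$, so that (6) holds. The cascade has $\ell^2+4\ell+2$ arguments. For $n\ge9$, choose $\ell=\lfloor\sqrt n\rfloor-2$ and pad with isolated arguments. The reach is at least $3\sqrt n-8$.

*In terms of $\Delta$.* Let $\Delta\ge5$. For $1\le u\le(\Delta-1)/4$, let

$$\nu_u=\Big\lfloor\frac{\Delta-1}{2u}\Big\rfloor-1\ge1.$$

Let $w_1\le\dots\le w_\ell$ list each such integer $u$ exactly $\nu_u$ times, and put $m_i=\Delta-w_i-1$. Consecutive widths differ by at most one, so all degrees are at most $\Delta$. Writing $w=w_i$, we have

$$2\sum_{j\le i}w_j\le\sum_{u\le w}2u\nu_u\le\sum_{u\le w}(\Delta-1-2u)=w(\Delta-w-2)<w_im_i,$$

which is (6). Finally, the harmonic sum gives $\ell=\sum_u\nu_u\ge\frac12\Delta\ln\Delta-O(\Delta)$. □

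For the claim about pruning in Section 6, join one new argument, initially **out**, to $\omega$. Consider a complete labelling that changes $g$. If some level has no accepted sink, its distance exceeds $k$ as before. Otherwise it changes $g$, $\omega$, the new argument and, by (R), at least two arguments per relay. So CF-EX with bound $k$ is true for the cascade and false after this addition.

### D. Proof of Theorem 6

Membership in NP follows from Lemma 1(a), since complete and stable labellings can be checked in polynomial time.

Satisfiability is NP-complete for formulas with at most three literals per clause and at most three occurrences per variable (Tovey 1984). After repeatedly eliminating pure literals, we may assume that every literal occurs once or twice and that no clause is empty. Let there be $N$ variables and $m$ clauses.

Create an argument for each literal and each clause, and an isolated goal. Join complementary literals, and join each clause to its literals. The degree is at most 3.

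For $\mathtt{st}$, $\mathtt{pr}$ and $\mathtt{sst}$, let $\mathcal L$ be the stable labelling that accepts the goal and the clauses. A stable labelling changes at most $N$ literals. So at distance at least $N+m$ it rejects every clause, and its accepted literals satisfy the formula. Conversely, a model gives a stable labelling at distance $N+m$.

For $\mathtt{co}$, add for each clause $C$ three pairwise joined arguments $s_C,y_C,z_C$, and join $y_C$ to $C$. The degree is at most 4. Let $\mathcal L$ accept the goal and all $s_C$, reject all $y_C$ and $z_C$, and leave the rest undecided. This labelling is complete.

Consider a complete labelling that changes all $n-1$ arguments other than the goal. Since $z_C$ is not **out**, $y_C$ is not **in**. Since $y_C$ is not **out**, $C$ is not **in**. So $C$ is **out** and is attacked by an accepted literal, and the formula is satisfiable. Conversely, given a model, label the literals accordingly, reject the clauses and leave the triangles undecided. With the goal accepted, this is a complete labelling at distance $n-1$. □
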